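# On the Convergence of Personalized Learning Rates in Zeroth-Order Federated Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized FedMeZO, client $i$ trains with learning rate $\eta(1+\alpha\Phi_i)$, where $\Phi_i\in[-1,1]$ is computed from the previous round. The rates move the model, and the model changes the rates. We ask whether this loop settles.

For strongly convex problems we locate the worst-case threshold, up to a universal constant, at $\alpha\asymp(NH\Lambda)^{-1/2}$. Here $N$ is the number of clients, $H$ is the number of local steps, and $\Lambda$ is the condition number times a squared heterogeneity-to-noise ratio. Below the threshold, rules based on the norms, distances or angles of the updates converge linearly to a single point, up to an error that vanishes with the step size and perturbation scale. This holds even for discontinuous rules, and it is false with exact gradients. Above the threshold, the update-difference rule can oscillate forever. With only three clients, it can imitate any prescribed differential equation in any dimension. We also show that in high dimension these rules cannot detect whether client gradients agree in direction.

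## 1 Introduction

Zeroth-order methods fine-tune a language model with forward passes alone [2]. Ling et al. [1] combine them with federated averaging [3] in an algorithm called FedMeZO. They also propose giving each client the rate $\eta(1+\alpha\Phi_i)$, where $\Phi_i$ is meant to measure its heterogeneity. Of the three signals they test, the best is the difference between a client's last update and the global update. Their convergence analysis covers only a common learning rate.

Fixed unequal rates merely reweight the objective, to first order in $\eta$. Rates computed from the updates create feedback, and the resulting dynamics need not descend any objective. This raises three questions.

(**Q1**) What can a personalization rule learn from zeroth-order updates? (**Q2**) How large can $\alpha$ be before training fails to settle? (**Q3**) What can happen beyond that point?

We study these questions for small step sizes and strongly convex losses, where any fixed choice of rates converges. Any failure is therefore caused by the feedback. We make three contributions.

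- We bound the information about the gradients that is carried by the inner products of the updates. In dimension $d$, changing all gradient directions changes the law of these inner products by at most $2NH/\sqrt d$ in total variation.
- We prove linear convergence when $\alpha\le 1/(40\sqrt{NH\Lambda})$, with no Lipschitz or monotonicity assumption on the rule.
- We show that this threshold is sharp in $\alpha$, $N$, $H$ and $\Lambda$ simultaneously, once $\Lambda$ exceeds a constant. Beyond it, the update-difference rule with three clients realizes arbitrary dynamics.

## 2 Preliminaries

### 2.1 Background and Related Works

**Unequal Clients in Federated Learning.** Wang et al. [4] show that unequal local progress changes the objective being minimized. The closest general guarantee is that of Cho et al. [5], who allow arbitrary state-dependent client selection on strongly convex losses. Their bound has a non-vanishing bias, so it confines the iterates to a region without deciding whether they settle there. Other adaptive schemes weight clients by gradient angles [6] or adjust client rates under distribution shift [7]. Charles and Rush [8] show that local steps of finite size can make the federated update field non-conservative. The effect studied here persists as the step size tends to zero. Dbouk et al. [9] study step-size adaptation in centralized zeroth-order training.

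**Learning with Feedback.** In performative prediction, retraining converges when the data distribution is sufficiently insensitive to the model [10, 11], and chaos can occur in multi-agent versions [12]. Our convergence proof follows the contraction idea of [10, 11]. Those works assume a sensitivity bound. We derive one for all rules at once from the zeroth-order estimator, and show that it gives the correct threshold. Our imitation theorem is in the spirit of results for competing species [13] and matrix games [14].

We borrow several classical ideas: smoothing a discontinuous controller by noise [15], high-gain tracking [16], averaging over a fast Markov chain [17], and the loss of geometric information in high-dimensional Gram matrices [18].

### 2.2 Problem Formulation

**The FedMeZO Algorithm.** There are $N\ge3$ clients, with losses $f_i(\theta)=\mathbb E_{\mathcal B}F_i(\theta,\mathcal B)$ on $\mathbb R^d$. The global loss is $f=\frac1N\sum_i f_i$. Fix $0<\alpha\le\frac12$ and put $\mathcal W=[1-\alpha,1+\alpha]^N$.

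Round $t$ starts from a model $\theta^t$ and multipliers $w^t\in\mathcal W$. Client $i$ starts at $\theta^t$ and takes $H$ steps
$$
\theta\leftarrow\theta-\eta w_i^t\,\frac{F_i(\theta+\mu z,\mathcal B)-F_i(\theta-\mu z,\mathcal B)}{2\mu}\,z,\qquad z\sim\mathcal N(0,I_d).
$$
All directions and mini-batches are independent. The client's total displacement is $\Delta_i^t$. The server sets $\theta^{t+1}=\theta^t+\bar\Delta^t$, where $\bar\Delta^t=\frac1N\sum_i\Delta_i^t$. We write $n=NH$.

**Personalization Rules.** Let $\Gamma^t_{ij}=\langle\Delta_i^t,\Delta_j^t\rangle/\eta^2$.

**Definition 2.1 (Rule).** A *rule* is a Borel map $\Psi$ from symmetric $N\times N$ matrices to $[-1,1]^N$ that is continuous at Lebesgue-almost every point. It sets
$$w^{t+1}=\mathbf 1+\alpha\Psi(\Gamma^t).$$
The *update-difference rule* uses $s_i=\|\Delta_i^t-\bar\Delta^t\|^2$ and
$$
\Psi_i=2\,\frac{s_i-\min_j s_j}{\max_j s_j-\min_j s_j}-1,
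$$
with $\Psi=0$ when all $s_i$ are equal.

Rules may use norms, distances, cosine similarities, rankings and thresholds. Ling et al. [1, Section 5.4] give no formula for their normalization, so min–max scaling is our reading of it. The proofs are unchanged if $s_i$ is replaced by $\|\Delta_i^t-\bar\Delta^t\|$ or by $\|\Delta_i^t\|-\|\bar\Delta^t\|$.

### 2.3 Lemmas and Assumptions

**Assumption 1 (Convexity and Smoothness).** Each client has finitely many mini-batches. Each $F_i(\cdot,\mathcal B)$ is convex and $L$-smooth, and $f$ is $\lambda$-strongly convex with minimizer $\theta^*$.

**Assumption 2 (Heterogeneity and Noise Floor).** There are $\sigma_h,\sigma_0>0$ such that
$$
\|\nabla f_i(\theta)-\nabla f(\theta)\|\le\sigma_h,\qquad \|\nabla F_i(\theta,\mathcal B)\|\ge\sigma_0
$$
for all $i,\mathcal B$ and all $\theta$ in the ball $\mathcal K=\{\|\theta-\theta^*\|\le20R\}$, where $R=\alpha\sigma_h/\lambda$.

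**Assumption 3 (Dimension).** $d\ge10NH$.

The noise floor says that no mini-batch is fitted exactly near the optimum. Our threshold depends on the problem through
$$
\Lambda=\max\Big\{1,\ \frac L\lambda\cdot\frac{\sigma_h^2}{\sigma_0^2}\Big\}.
$$

The first lemma does not involve the losses. We normalize total variation distance, $\mathrm{TV}$, to lie in $[0,1]$.

**Lemma 2.2 (Information in One Round).** Let $n\ge3$ and $d\ge10n$, and let $z_1,\dots,z_n$ be independent standard Gaussian vectors in $\mathbb R^d$. For $g_p=a_pu_p$ with $a_p>0$ and $\|u_p\|=1$, let $Q_g$ be the joint law of $(\langle z_p,g_p\rangle)_p$ and $(\langle z_p,z_q\rangle)_{p,q}$. Then
$$
\mathrm{TV}(Q_g,Q_{g'})\le1.2\Big(\sum_p\log^2\frac{a_p'}{a_p}\Big)^{1/2}+\sqrt{\frac nd}\Big(\sum_p\|u_p-u_p'\|^2\Big)^{1/2}.\tag{1}
$$

When $\eta$ is small, the multipliers change much faster than the model. For $\theta\in\mathcal K$ and $w\in\mathcal W$, let $\Gamma$ be the Gram matrix of the vectors
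$$
w_i\sum_{k=1}^H\langle z_{ik},\nabla F_i(\theta,\mathcal B_{ik})\rangle z_{ik},\qquad i=1,\dots,N.
$$
Let $P_\theta(w,\cdot)$ be the law of $\mathbf 1+\alpha\Psi(\Gamma)$. We call $P_\theta$ the *frozen chain*. Define
$$
q=\sup_{\theta,w,w'}\mathrm{TV}\big(P_\theta(w,\cdot),P_\theta(w',\cdot)\big),\qquad
\mathcal M(\theta,\theta')=\langle\nabla f(\theta)-\nabla f(\theta'),\theta-\theta'\rangle .
$$

**Lemma 2.3 (Mean Multipliers).** Under Assumptions 1–3, $q<1$ and $q\le5\alpha\sqrt n$. Each $P_\theta$ has a unique invariant law, and its mean $\bar w(\theta)$ satisfies
$$
\|\bar w(\theta)-\bar w(\theta')\|_\infty\le\frac{4\alpha}{(1-q)\sigma_0}\sqrt{nL\,\mathcal M(\theta,\theta')}\qquad(\theta,\theta'\in\mathcal K).\tag{2}
$$

In particular, $G(\theta)=\frac1N\sum_i\bar w_i(\theta)\nabla f_i(\theta)$ is Lipschitz on $\mathcal K$. We call $d\bar\theta/ds=-G(\bar\theta)$ the *mean flow*.

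**Lemma 2.4 (Small-Step Limit).** Under Assumptions 1–3, suppose that $\bar\theta$ solves the mean flow in the interior of $\mathcal K$ for $s\in[0,s_0]$, and that $\theta^0=\bar\theta(0)$. Then
$$\max_{t\le s_0/(\eta H)}\|\theta^t-\bar\theta(\eta Ht)\|\to0$$
in probability as $\eta,\mu\to0$.

## 3 Main Results

### 3.1 Convergence Analysis Below the Threshold

**Theorem 3.1 (Convergence for Every Rule).** Let Assumptions 1–3 hold, and suppose that
$$
\alpha\le\frac1{40\sqrt{NH\Lambda}}.\tag{3}
$$
For every rule, $G$ has exactly one zero $\theta_\alpha$, and $\|\theta_\alpha-\theta^*\|\le2R$. For every $\varepsilon>0$ and all sufficiently small $\eta,\mu$,
$$
\mathbb E\|\theta^t-\theta_\alpha\|^2\le2e^{-\eta H\lambda t/4}\|\theta^0-\theta_\alpha\|^2+\varepsilon\tag{4}
$$
holds for all $t\ge0$, $\theta^0\in\mathbb R^d$ and $w^0\in\mathcal W$.

The rule does not appear in (3). However abruptly it reacts to the updates, their randomness limits how strongly it can react to the model. More clients or more local steps reduce this randomness and so shrink the safe range of $\alpha$.

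Call a rule *symmetric* if permuting the clients permutes its outputs. The update-difference rule is symmetric.

**Corollary 3.2 (Blindness to Directions).** In Theorem 3.1, suppose the rule is symmetric and the law of $\|\nabla F_i(\theta^*,\mathcal B)\|$ is the same for all clients. Then
$$
\|\theta_\alpha-\theta^*\|\le20R\,\frac{NH}{\sqrt d}.
$$

Together with Lemma 2.2, this answers **Q1**. When $d\gg(NH)^2$, a rule responds to the sizes of the mini-batch gradients and hardly at all to their directions.

### 3.2 Dynamics Above the Threshold

We now consider parameters satisfying
$$
\sigma_h\le\sigma_0,\qquad\Lambda\ge C,\qquad\alpha^2NH\Lambda\ge C.\tag{5}
$$
Let $V$ be a smooth vector field on $\mathbb R^m$ with $V(p)=-p$ outside a bounded set, and let $\varphi_\tau$ be its flow. The field is arbitrary inside that set.

**Theorem 3.3 (Arbitrary Dynamics with Three Clients).** For every such $V$ and all $T_0,\varepsilon>0$, there is $C=C(V,T_0,\varepsilon)$ with the following property. Let $N=3$, use the update-difference rule, and let $\alpha,H,L,\lambda,\sigma_h,\sigma_0$ satisfy (5). For every sufficiently large $d$, there exist

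- a problem satisfying Assumptions 1–3 with these constants,
- a coordinate projection $\Pi:\mathbb R^d\to\mathbb R^m$, and
- a scale $\rho\in[R/C,R]$

such that the following holds. For every $\|p_0\|\le1$, the mean flow has a solution $\bar\theta$ with $\Pi\bar\theta(0)=\rho p_0$ that stays in the interior of $\mathcal K$ forever. After a time change with $2\lambda\le d\tau/ds\le6\lambda$, the curve $p=\Pi\bar\theta/\rho$ satisfies
$$
\|p(\tau+u)-\varphi_u(p(\tau))\|\le\varepsilon\qquad\text{for all }\tau\ge0,\ 0\le u\le T_0.\tag{6}
$$

The constant $C$ does not depend on $\alpha$ or $H$. Thus each prescribed system appears within a constant factor of (3). By Lemma 2.4, the algorithm itself follows these solutions over any finite interval of flow time, with probability tending to one as $\eta,\mu\to0$.

**Corollary 3.4 (Sharpness of the Threshold).** There is a universal $C$ with the following property. Let $N$ be a multiple of three and let (5) hold. For all large $d$, there are a rule and a problem satisfying Assumptions 1–3 whose mean flow oscillates forever with amplitude at least $R/C$. The conclusion (4) then fails for every choice of $\theta_\alpha$. When $N=3$, the rule is the update-difference rule.

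The amplitude has the largest possible order. Indeed,
$$\langle G(\theta),\theta-\theta^*\rangle\ge\tfrac\lambda2\|\theta-\theta^*\|^2-\alpha\sigma_h\|\theta-\theta^*\|,$$
so every mean flow approaches the ball of radius $2R$ about $\theta^*$. These results answer **Q2** and **Q3**.

### 3.3 Implications

**The stable range comes from zeroth-order noise.** Let $c_1,c_2,c_3$ be unit vectors with sum zero. Take $f_i(\theta)=\frac12\|\theta-c_i\|^2$, full batches and $H=1$. For $d\ge30$ and $\alpha\le1/140$, Theorem 3.1 applies with $\sigma_h=1$ and $\sigma_0=\frac12$.

Now run the update-difference rule with exact gradients, starting from
$$
w=(1+\alpha,1-\alpha,1-\alpha),\qquad\theta=\frac{2\alpha}{3-\alpha}c_1 .
$$
Here $\bar\Delta=0$, $s_2=s_3$, and $s_1/s_2=3(1+\alpha)^2/(3+\alpha^2)>1$. This state is therefore stationary, as are its two images under permutations of the clients. With exact gradients, the limit depends on the initial state for every $\alpha>0$.

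**The reported experiments lie outside that range.** The default experiments in [1] have $N=3$, $H=30$ and more than $4\times10^7$ trainable parameters. Their range of rates corresponds to $\alpha=\frac12$, which violates (3). Our counterexamples are worst-case and do not contradict the reported gains.

Lemma 2.2 does bear on the interpretation of those gains. For these sizes, turning the gradients in a frozen round from aligned to opposed, while keeping their norms, changes the law of the signal by less than $0.03$ in total variation. This statement needs no convexity.

## 4 Proof Outline

### 4.1 Proof of Theorem 3.1

Brouwer's theorem gives a point $\theta_\alpha$ that minimizes the loss weighted by its own mean multipliers. Write $D=\|\theta-\theta_\alpha\|$ and $\mathcal M=\mathcal M(\theta,\theta_\alpha)$.

Convexity contributes at least $\mathcal M/2$ to $\langle G(\theta),\theta-\theta_\alpha\rangle$. By (2), the change in the multipliers costs $O(\alpha\sigma_hD\sqrt{nL\mathcal M}/\sigma_0)$. Since $D\le\sqrt{\mathcal M/\lambda}$, this is $O(\alpha\sqrt{n\Lambda})\,\mathcal M$, and convexity prevails under (3). Averaging over blocks of rounds transfers the inequality to the algorithm.

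### 4.2 Proof of Theorem 3.3

Each client receives two mini-batches, whose losses are $f_i$ plus or minus a common term. That term cancels in expectation but sets the gradient norm, and hence the multiplier.

A relative change of order $\alpha+H^{-1/2}$ in the norms is enough to control the ranking of the three clients. Over a distance $R$, convexity and smoothness allow a relative change of order $\alpha\sqrt\Lambda$. Comparing the two gives (5).

We use the multipliers to make two coordinates track a chosen function of the others. These two coordinates then drive a fast rotation. By varying the time spent at each phase of the rotation, we produce any desired average force in $\mathbb R^m$.

## 5 Conclusion

Personalization based on zeroth-order updates has a worst-case stability threshold at $\alpha\asymp(NH\Lambda)^{-1/2}$. Below it every rule converges, and above it three clients can produce arbitrary dynamics. Our results concern small $\eta$ and $\mu$, and we do not quantify how small these must be. We also leave open the loss-based signals of [1], and the exact dependence on $N$ for the update-difference rule itself.

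## References

[1] Z. Ling, D. Chen, L. Yao, Y. Li, Y. Shen. On the convergence of zeroth-order federated tuning for large language models. KDD, 2024.

[2] S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.

[3] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[4] J. Wang, Q. Liu, H. Liang, G. Joshi, H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. NeurIPS, 2020.

[5] Y. J. Cho, J. Wang, G. Joshi. Client selection in federated learning: convergence analysis and power-of-choice selection strategies. arXiv:2010.01243.

[6] H. Wu, P. Wang. Fast-convergent federated learning with adaptive weighting. IEEE Trans. Cogn. Commun. Netw., 2021.

[7] H. Park, M. Joe, M. Kim, K. Im, M. Kwon. Fed-ADE: adaptive learning rate for federated post-adaptation under distribution shift. arXiv:2603.01040.

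[8] Z. Charles, K. Rush. Iterated vector fields and conservatism, with applications to federated learning. ALT, 2022.

[9] H. Dbouk, N. Gazagnadou, M. Reisser, C. Louizos. On adaptivity in zeroth-order optimization. arXiv:2605.03869.

[10] J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML, 2020.

[11] Q. Li, H.-T. Wai. State dependent performative prediction with stochastic approximation. AISTATS, 2022.

[12] G. Piliouras, F.-Y. Yu. Multi-agent performative prediction: from global stability and optimality to chaos. EC, 2023.

[13] S. Smale. On the differential equations of species in competition. J. Math. Biol., 1976.

[14] G. Andrade, R. Frongillo, G. Piliouras. Learning in matrix games can be arbitrarily complex. COLT, 2021.

[15] G. Zames, N. Shneydor. Dither in nonlinear systems. IEEE Trans. Autom. Control, 1976.

[16] V. Utkin. Variable structure systems with sliding modes. IEEE Trans. Autom. Control, 1977.

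[17] A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations.* Springer, 1990.

[18] S. Bubeck, J. Ding, R. Eldan, M. Rácz. Testing for high-dimensional geometry in random graphs. Random Struct. Algorithms, 2016.

[19] D. von Rosen. Moments for the inverted Wishart distribution. Scand. J. Statist., 1988.

## Appendix A: Full Proof of Lemmas

### A.1 Proof of Lemma 2.2

**Shifting a Wishart matrix.** Let $W$ be an $n\times n$ standard Wishart matrix with $\nu=d-2n$ degrees of freedom. On the positive definite cone its density $\psi$ is proportional to $(\det W)^ke^{-\operatorname{tr}W/2}$, where $k=(\nu-n-1)/2\ge10$. Extended by zero, $\psi$ is $C^2$ with integrable derivatives. We use the identity [19]
$$
\mathbb EW^{-2}=\frac{\nu-1}{(\nu-n)(\nu-n-1)(\nu-n-3)}\,I .
$$
For a fixed symmetric matrix $B$, integration by parts gives
$$
\int\frac{(\partial_B\psi)^2}{\psi}=k\,\mathbb E\operatorname{tr}(W^{-1}BW^{-1}B)\le k\operatorname{tr}(B^2\,\mathbb EW^{-2})\le\frac{(d-2n)\|B\|_F^2}{2(d-3n)(d-4n)}\le\frac{\|B\|_F^2}d .
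$$
By Cauchy–Schwarz, $\mathrm{TV}(W,W+B)\le\frac12\int|\partial_B\psi|\le\|B\|_F/(2\sqrt d)$.

Choose a $2n$-dimensional subspace $E$ containing all $u_p$ and $u_p'$. Write $y_p=\langle z_p,g_p\rangle$ and $S_{pq}=\langle z_p,z_q\rangle$. Let $T_p$ be linear maps that preserve $E$ and are the identity on $E^\perp$. The Gram matrix of the vectors $T_pz_p$ is $S+B$, where
$$B_{pq}=z_p^\top(T_p^\top T_q-I)z_q.$$
Condition on the projections of the $z_p$ to $E$. Then $y$ and $B$ are fixed, and $S$ is a fixed matrix plus a copy of $W$. Hence
$$
\mathrm{TV}\big((y,S),(y,S+B)\big)\le\frac{(\mathbb E\|B\|_F^2)^{1/2}}{2\sqrt d}.\tag{7}
$$

**Changing directions.** Suppose $a'=a$. Let $T_p$ be a rotation of a plane in $E$ that takes $u_p$ to $u_p'$. Then $(y,S+B)$ has law $Q_{g'}$, and $\|T_p-I\|_F^2=2\|u_p-u_p'\|^2$. The diagonal of $B$ vanishes, so
$$
\mathbb E\|B\|_F^2=\sum_{p,q}\|T_p-T_q\|_F^2\le2n\sum_p\|T_p-I\|_F^2=4n\sum_p\|u_p-u'_p\|^2 .
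$$
Now (7) gives the second term of (1).

**Changing norms.** Suppose $u'=u$ and $a_p'=e^{t_p}a_p$, first with $\|t\|$ small. Take $T_p=I+(e^{-t_p}-1)u_pu_p^\top$, so that $\langle T_pz_p,g_p'\rangle=y_p$. The Kullback–Leibler divergence of $(T_pz_p)_p$ from $(z_p)_p$ is $\|t\|^2+O(\|t\|^3)$. By Pinsker's inequality, the law of $(y,S+B)$ is within $\|t\|/\sqrt2+O(\|t\|^2)$ of $Q_{g'}$.

Up to errors $O(\|t\|^3)$, we have $\mathbb EB_{pp}^2=12t_p^2$ and $\mathbb EB_{pq}^2\le2(t_p^2+t_q^2)$ for $p\ne q$. These terms sum to at most $(4n+8)\|t\|^2\le7n\|t\|^2$. By (7),
$$
\mathrm{TV}(Q_g,Q_{g'})\le\Big(\frac1{\sqrt2}+\frac{\sqrt{0.7}}2\Big)\|t\|+O(\|t\|^2).
$$
The coefficient is below $1.2$, and the remainder does not depend on $a$. Subdividing a general $t$ into small equal steps removes the remainder. The triangle inequality now gives (1). ∎

### A.2 Proof of Lemma 2.3

Given the mini-batches, $\Gamma$ is a function of the data in Lemma 2.2, with $g_{ik}=w_i\nabla F_i(\theta,\mathcal B_{ik})$.

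For two vectors of norm at least $\sigma_0$, both the difference of their log-norms and the distance between their directions are at most their distance divided by $\sigma_0$. Co-coercivity of smooth convex functions gives
$$
\sum_{i,k}\mathbb E\|\nabla F_i(\theta,\mathcal B_{ik})-\nabla F_i(\theta',\mathcal B_{ik})\|^2\le nL\,\mathcal M(\theta,\theta').
$$
Also $|\log w_i-\log w_i'|\le2|w_i-w_i'|$. Lemma 2.2 and Jensen's inequality therefore give
$$
\mathrm{TV}\big(P_\theta(w,\cdot),P_{\theta'}(w',\cdot)\big)\le2.4\sqrt n\,\|w-w'\|_\infty+\frac2{\sigma_0}\sqrt{nL\,\mathcal M(\theta,\theta')}.\tag{8}
$$
In particular, $q\le5\alpha\sqrt n$.

To see that $q<1$, condition on the mini-batches and on the projections of the $z_{ik}$ to an $n$-dimensional subspace containing the gradients. Then $\Gamma=\Gamma_0+DWD$. Here $\Gamma_0$ is fixed, $D$ is a fixed diagonal matrix that is almost surely positive, and $W$ is an $N\times N$ Wishart matrix with $d-n$ degrees of freedom.

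Thus $\Gamma$ has a density, which is positive almost everywhere on $\{\Gamma\succ cI\}$ for some $c$. No two such laws are mutually singular, so each distance in the definition of $q$ is below one. By (8) this distance is continuous on the compact set $\mathcal K\times\mathcal W^2$. Hence $q<1$.

Each $P_\theta$ contracts total variation by the factor $q$, so it has a unique invariant law $\pi_\theta$. If another kernel $P'$ has an invariant law $\pi'$, the triangle inequality gives
$$
\mathrm{TV}(\pi_\theta,\pi')\le\frac1{1-q}\sup_w\mathrm{TV}\big(P_\theta(w,\cdot),P'(w,\cdot)\big).\tag{9}
$$
Each multiplier lies in an interval of length $2\alpha$, so (8) and (9) imply (2). ∎

### A.3 Proof of Lemma 2.4

Put $h=\eta H$ and fix a block length $J$. Let $\mathbb E_t$ denote expectation given the past at the start of round $t$. The constants $C_J$ below may depend on $J$ and on the problem.

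A finite difference differs from $\langle z,\nabla F_i\rangle$ by at most $L\mu\|z\|^2/2$, and the gradients grow at most linearly. Induction over the steps of a block gives, for small $\eta,\mu$,
$$
\mathbb E_t\|\theta^{t+j}-\theta^t\|^2\le C_Jh^2(1+\|\theta^t\|^2)\qquad(j\le J).\tag{10}
$$
The same bound holds for the local iterates. The multipliers of a round are fixed before its randomness is drawn, and $\mathbb Ezz^\top=I$. Consequently,
$$
\mathbb E_t[\theta^{t+J}-\theta^t]=-hJ\Big(\frac1N\sum_i\tilde w_i\nabla f_i(\theta^t)+e_t\Big),\tag{11}
$$
where $\tilde w=\frac1J\sum_{j<J}\mathbb E_tw^{t+j}\in\mathcal W$ and $\|e_t\|\le C_J(\eta+\mu)(1+\|\theta^t\|)$.

We claim that, uniformly over $(\theta^t,w^t)\in\mathcal K\times\mathcal W$,
$$
\|\tilde w-\bar w(\theta^t)\|_\infty\le\frac1{J(1-q)}+o(1)\qquad(\eta,\mu\to0).\tag{12}
$$
By compactness and the continuity of $\bar w$, it suffices to check this along sequences with $(\theta^t,w^t)\to(\theta,w)$. Use the same directions and mini-batches along the sequence.

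By induction on $j$, $\Gamma^{t+j}$ converges almost surely to the corresponding matrix of the frozen chain started at $w$. That matrix has a density, so it is almost surely a continuity point of $\Psi$, and $w^{t+j+1}$ converges too. After $j$ steps, the mean of the frozen chain is within $2\alpha q^j\le q^j$ of $\bar w(\theta)$. Bounded convergence proves (12).

Stop the sequence $(\theta^{jJ})_j$ when it leaves $\mathcal K$. By (10)–(12), it is an Euler scheme for the Lipschitz field $-G$, with drift error $O(1/J)+o(1)$. Its martingale part has total variance $O(C_Jh)$ up to time $s_0$.

Doob's and Gronwall's inequalities bound its distance from $\bar\theta$ by $O(1/J)+o(1)$ in probability. For large $J$, this also shows that stopping has vanishing probability. By (10) and a union bound, the largest displacement within a block tends to zero in probability. Since $J$ is arbitrary, the lemma follows. ∎

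## Appendix B: Full Proof of Theorems

### B.1 Proof of Theorem 3.1

For $w\in\mathcal W$, the function $\frac1N\sum_iw_if_i$ is $\lambda/2$-strongly convex, and its gradient at $\theta^*$ has norm at most $\alpha\sigma_h$. Its minimizer $\theta_w$ is therefore continuous in $w$ and within $2R$ of $\theta^*$.

By Brouwer's theorem, $w\mapsto\bar w(\theta_w)$ has a fixed point $w^\circ$. Put $\theta_\alpha=\theta_{w^\circ}$, so that $G(\theta_\alpha)=0$. At $\theta_\alpha$,
$$
\Big(\frac1N\sum_iw_i^\circ\Big)\nabla f=-\frac1N\sum_i(w_i^\circ-1)(\nabla f_i-\nabla f).
$$
Hence $\|\nabla f(\theta_\alpha)\|\le\sigma_h$ and $\|\nabla f_i(\theta_\alpha)\|\le2\sigma_h$.

For any $\theta$, write $D=\|\theta-\theta_\alpha\|$ and $\mathcal M=\mathcal M(\theta,\theta_\alpha)\ge\lambda D^2$. Each $\nabla f_i$ is monotone, so for every $w\in\mathcal W$,
$$
\Big\langle\frac1N\sum_iw_i\nabla f_i(\theta),\theta-\theta_\alpha\Big\rangle\ge\frac{\mathcal M}2-2\sigma_h\|w-w^\circ\|_\infty D.\tag{13}
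$$

If $\theta\notin\mathcal K$, then $D\ge18R$. The right side of (13) is then at least $\frac\lambda2D^2-4\lambda RD\ge\frac\lambda4D^2$, whatever $w$ is.

If $\theta\in\mathcal K$, take $w=\bar w(\theta)$. Condition (3) gives $q\le\frac18$, so (2) yields $\|w-w^\circ\|_\infty\le5\alpha\sqrt{nL\mathcal M}/\sigma_0$. Therefore
$$
\langle G(\theta),\theta-\theta_\alpha\rangle\ge\Big(\frac12-10\alpha\sqrt{n\Lambda}\Big)\mathcal M\ge\frac\lambda4D^2.\tag{14}
$$
This also shows that the zero of $G$ is unique.

Fix $\varepsilon'>0$ and write $D_t=\|\theta^t-\theta_\alpha\|$. Choose $J$ large and then $\eta,\mu$ small. By (12) and the two cases above, the left side of (13) at $(\theta^t,\tilde w)$ is always at least $\frac\lambda4D_t^2-\varepsilon'$. Equations (10) and (11) give
$$
\begin{aligned}
\mathbb E_tD_{t+J}^2&\le(1-\tfrac12hJ\lambda)D_t^2+2hJ\varepsilon'+C_Jh(\eta+\mu)(1+D_t^2)\\
&\le(1-\tfrac14hJ\lambda)D_t^2+3hJ\varepsilon'.
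\end{aligned}
$$
Thus $\mathbb ED_t^2\le e^{-h\lambda t/4}D_0^2+12\varepsilon'/\lambda$ whenever $J$ divides $t$. By (10), passing to intermediate rounds costs a factor $1+o(1)$ and an additive $o(1)$. Taking $\varepsilon'$ small proves (4). ∎

### B.2 Proof of Corollary 3.2

In the frozen chain at $\theta^*$, replace every gradient direction by one fixed unit vector and keep the norms. The resulting kernel $P'$ commutes with permutations of the clients. By (1), it contracts total variation by the factor $5\alpha\sqrt n\le\frac18$. Its invariant law is therefore unique and exchangeable, and all coordinates have the same mean $c$.

By (1), $P'$ is within $2n/\sqrt d$ of $P_{\theta^*}$. Equation (9) gives $|\bar w_i(\theta^*)-c|\le5\alpha n/\sqrt d$. Since $\sum_i\nabla f_i(\theta^*)=0$, it follows that $\|G(\theta^*)\|\le5\alpha\sigma_hn/\sqrt d$. Now apply (14) at $\theta^*$. ∎

### B.3 Proof of Theorem 3.3

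We first show that the rule can implement any smooth planar feedback law.

**Proposition B.1 (Feedback Realization).** Let $\gamma:\mathbb R^2\to\mathbb R^k$ and $\Xi:\mathbb R^k\to\mathbb R^2$ be smooth, and bounded together with their first two derivatives. Let $\epsilon>0$. There is $C=C(\gamma,\Xi,\epsilon)$ such that, under (5) with $N=3$ and for all large $d$, some problem satisfying Assumptions 1–3 and some $\rho\in[R/C,R]$ have the following property.

Write $\theta=(\rho\xi,\rho x,y)\in\mathbb R^2\times\mathbb R^k\times\mathbb R^{d-k-2}$. For $\|x_0\|\le2$, the mean flow of the update-difference rule started at $(\rho\Xi(x_0),\rho x_0,0)$ stays in the interior of $\mathcal K$ and satisfies
$$
\|\xi-\Xi(x)\|\le\epsilon,\qquad\frac{dx}{d\tau}=-x+\gamma(\xi),\qquad2\lambda\le\frac{d\tau}{ds}\le6\lambda.\tag{15}
$$

*Proof.* **Step 1: the client losses.** Fix a smooth, compactly supported $\omega:\mathbb R^k\to\mathbb R^k$ that is the identity on the unit ball. Put
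$$
U(\xi,x)=A\|\xi\|^2+2\|x\|^2-4\langle\gamma(\xi),R_0\,\omega(x/R_0)\rangle .
$$
Choose $R_0>2+\sup\|\gamma\|$ so large that $\nabla^2_{xx}U\succeq3I$. Then choose $A$ so large that $\nabla^2U\succeq2I$. The Hessian of $U$ is bounded, and $\nabla_xU=4(x-\gamma(\xi))$ when $\|x\|\le R_0$. Define
$$
\mathcal T=\{\|x\|\le R_0,\ \|\xi-\Xi(x)\|\le\epsilon\},\qquad K=1+10(1+\sup\|D\Xi\|)\max_{\mathcal T}\|\nabla U\|,
$$
and set $\rho=R/K$. Let $c_1,c_2,c_3\in\mathbb R^2$ be unit vectors with sum zero, and let
$$
f_i(\theta)=\lambda\rho^2U(\xi,x)-\sigma_h\rho\langle c_i,\xi\rangle+\frac L4y_1^2+\frac\lambda2\sum_{j\ge2}y_j^2 .
$$

By (5), $L/\lambda\ge\Lambda\ge C$, so $f$ is $\lambda$-strongly convex when $C\ge2$. Also $\|\nabla f_i-\nabla f\|=\sigma_h$ everywhere. Strong convexity of $U$ places $\rho\mathcal T\times\{0\}$ within $R/2$ of $\theta^*$. On that set,
$$
\big|\|\nabla f_i\|^2-\sigma_h^2\big|\le3\alpha\sigma_h^2,\tag{16}
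$$
because $\lambda\rho\|\nabla U\|\le\alpha\sigma_h$.

**Step 2: the mini-batches.** Let $\sigma=11\sigma_0$, $c=2+\sigma_h^2/\sigma^2$ and $\delta=M(\alpha+H^{-1/2})$. The universal constant $M$ is chosen in Step 3. As functions of $(\xi,x)$, define
$$
v=\frac{\Xi(x)-\xi}\epsilon,\qquad u_i=\frac{2\langle c_i,v\rangle}{1+\|v\|^2}\in[-1,1],\qquad b_i=\sigma\sqrt{1+c\,(e^{\delta(1+u_i)}-1)}-\sigma .
$$
Put $\ell=\rho\sqrt{\lambda/L}$. Client $i$ has two equally likely mini-batches, with losses
$$
F_{i,\pm}=f_i\pm\big[\sigma y_1+\sigma y_2+\ell\sin(y_1/\ell)\,b_i(\xi,x)\big].
$$
On $\mathcal K$ we have $|\partial_{y_2}F_{i,\pm}|\ge\sigma-20\lambda R\ge\sigma_0$. This verifies Assumption 2.

Since $\delta\le2M$, each $b_i$ and its first two derivatives are bounded by $\beta=C_1\sigma_0(\alpha+H^{-1/2})$, with $C_1$ depending only on $\Xi$ and $\epsilon$. Consider a direction with component $e$ in the first $k+2$ coordinates and component $e'$ along $y_1$. The second derivative of the bracket in that direction has absolute value at most
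$$
\frac{\ell\beta}{\rho^2}\|e\|^2+\frac{2\beta}\rho\|e\||e'|+\frac\beta\ell e'^2\le\frac{2\beta}{\rho\sqrt{\lambda L}}\big(\lambda\|e\|^2+Le'^2\big).
$$
By (5), for large $C$,
$$
\frac\beta{\rho\sqrt{\lambda L}}=C_1K\Big(\frac1{\sqrt\Lambda}+\frac1{\alpha\sqrt{H\Lambda}}\Big)\le\frac14 .
$$
The Hessian of $f_i$ is $\lambda\nabla^2U\succeq2\lambda I$ on the first block and $L/2$ along $y_1$. Taking also $C\ge1+\sup\|\nabla^2U\|$, we get $0\preceq\nabla^2F_{i,\pm}\preceq LI$. This verifies Assumption 1.

**Step 3: the response of the rule.** Write $\bar w=\mathbf 1+\alpha\bar\Phi$. We claim that for large $d$,
$$
\sum_i\bar\Phi_i\langle c_i,v\rangle\ge\frac12\qquad\text{when }y=0,\ (\xi,x)\in\mathcal T,\ \|v\|=1.\tag{17}
$$
At such points $u_i=\langle c_i,v\rangle$, so $\sum_iu_i=0$ and $\max_iu_i-\min_iu_i\ge\frac32$. Both mini-batch gradients of client $i$ have the same squared norm,
$$
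a_i^2=\|\nabla f_i\|^2+(\sigma+b_i)^2+\sigma^2=c\sigma^2e^{\delta(1+u_i)}+\|\nabla f_i\|^2-\sigma_h^2 .
$$

The gradients lie in the first $k+4$ coordinates. Apply the law of large numbers to the remaining ones. As $d\to\infty$, the matrix $\Gamma/d$ of the frozen chain tends to $\operatorname{diag}(X_1,X_2,X_3)$, where $X_i=w_i^2a_i^2\chi_i$ and the $\chi_i$ are independent $\chi^2_H$ variables. The rescaled signal $s_i$ tends to $\frac13X_i+\frac19\sum_jX_j$. The limiting output $\Phi$ of the rule is therefore ordered like $X$, and almost surely has extreme values $-1$ and $1$.

We have $\log w_i=O(\alpha)$ and $\mathbb E|\log(\chi_i/H)|=O(H^{-1/2})$. Together with (16), these give
$$
\log X_i=\log(c\sigma^2He^\delta)+\delta(u_i+r_i),\qquad\mathbb E\|r\|_1\le C_0/M,
$$
with $C_0$ universal. Set $M=8C_0$. Since $\Phi$ is ordered like $u+r$,
$$
3\sum_i\Phi_iu_i=\sum_{i<j}(\Phi_i-\Phi_j)(u_i-u_j)\ge2\big(\tfrac32-\|r\|_1\big)-4\|r\|_1 .
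$$
Hence $\mathbb E\sum_i\Phi_iu_i\ge\frac34$ in the limit, for every $w\in\mathcal W$.

The same limit holds along any convergent sequence of pairs $(\theta,w)$. By compactness, for all large $d$ the expectation is at least $\frac12$ uniformly in these pairs. Integrating over $w\sim\pi_\theta$ proves (17).

**Step 4: invariance.** The subspace $y=0$ is invariant under the mean flow. With $w_{\rm av}=\frac13\sum_i\bar w_i\in[\frac12,\frac32]$, the flow on $\mathcal T$ is
$$
\frac{d\xi}{ds}=-\lambda w_{\rm av}\nabla_\xi U+\frac{\lambda K}3\sum_i\bar\Phi_ic_i,\qquad\frac{dx}{ds}=4\lambda w_{\rm av}\big(-x+\gamma(\xi)\big).
$$
Where $\|x\|=R_0$, the norm of $x$ strictly decreases. Where $\|v\|=1$, (17) gives
$$
\frac d{ds}\|\Xi(x)-\xi\|\le\lambda\Big(\frac32(1+\sup\|D\Xi\|)\max_{\mathcal T}\|\nabla U\|-\frac K6\Big)<0 .
$$
So $\mathcal T$ is forward invariant. Taking $d\tau/ds=4\lambda w_{\rm av}$ and $C\ge K$ finishes the proof. ∎

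**Proof of the theorem.** The field $v(p)=p+V(p)$ has compact support. Put $Y=1+4\sup\|v\|_1$ and
$$
\mathbf c(\phi)=(\cos j\phi)_{j=1}^m,\qquad\kappa(\phi,p)=1+\frac2Y\langle v(p),\mathbf c(\phi)\rangle\in\Big[\frac12,\frac32\Big].
$$
By orthogonality of the cosines,
$$
Q(\phi,p)=\int_0^\phi\big(Y\mathbf c(\phi')-v(p)\big)\kappa(\phi',p)\,d\phi'
$$
is $2\pi$-periodic in $\phi$. It is bounded, and $\partial_pQ$ is bounded with compact support in $p$.

Identify $\mathbb R^2$ with $\mathbb C$. Write $x=(\zeta,p)\in\mathbb C\times\mathbb R^m$ and $\phi=\arg\zeta$. For small $\epsilon$, define
$$
\Xi(\zeta,p)=\Big(1+\frac{\mathrm i}{\epsilon\,\kappa(\phi,p)}\Big)e^{\mathrm i\phi},\qquad\gamma(\xi)=\big(\xi,\ Y\mathbf c(\arg\xi-\pi/2)\big)
$$
for $\frac12\le|\zeta|\le2$ and $\frac12\le|\xi|\le3/\epsilon$. Cut both maps off smoothly outside these annuli. Apply Proposition B.1 with $x_0=(1,p_0)$.

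Below, primes denote derivatives in $\tau$, and implied constants depend only on $V$. By (15), $\zeta'=-\zeta+\xi$ and $|\xi-\Xi|\le\epsilon$. The radial component shows that $|\zeta|'$ is within $\epsilon$ of $1-|\zeta|$, so $\big||\zeta|-1\big|\le\epsilon$ at all times. The trajectory thus stays where the formulas above apply. It follows that
$$
\phi'=\frac{1+O(\epsilon)}{\epsilon\,\kappa(\phi,p)},\qquad\arg\xi=\phi+\frac\pi2+O(\epsilon),
$$
and hence
$$p'=V(p)+Y\mathbf c(\phi)-v(p)+O(\epsilon).$$

Set $\tilde p=p-\epsilon Q(\phi,p)$. On differentiating, the oscillating term cancels and leaves $\tilde p'=V(\tilde p)+O(\epsilon)$. The field $V$ is globally Lipschitz and $\tilde p-p=O(\epsilon)$. Gronwall's inequality gives (6) once $\epsilon$ is small in terms of $V$, $T_0$ and $\varepsilon$. ∎

### B.4 Proof of Corollary 3.4

First let $N=3$. Apply Theorem 3.3 on $\mathbb C$ with $p_0=1$, $T_0=2\pi$, $\varepsilon=\frac1{10}$, and
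$$V(p)=\mathrm ip+(1-|p|^2)p\qquad\text{for }|p|\le2.$$
On the annulus $\big||p|-1\big|\le\frac15$, the map $\varphi_{2\pi}$ at least halves the distance to the unit circle. By (6) and induction, $p(2\pi j)$ lies in this annulus for every $j$. The flow turns through the angle $\pi$ in time $\pi$, so (6) also gives
$$|p(2\pi j+\pi)-p(2\pi j)|\ge1\qquad\text{for every }j.$$
Thus $\bar\theta$ oscillates forever with amplitude at least $\rho\ge R/C$.

If (4) held for some $\theta_\alpha$ and every $\varepsilon$, Lemma 2.4 and Fatou's lemma would force $\bar\theta(s)\to\theta_\alpha$. This contradicts the oscillation.

For $N=3N'$, assign each of the three losses to a group of $N'$ clients. Let the rule apply min–max scaling to the three group sums of $\Gamma_{ii}$, and give each client the value of its group. Under the invariant law, the multipliers are constant within groups. In Step 3 of Proposition B.1, the rescaled group sums then tend to $w_i^2a_i^2\chi_i$ with $\chi_i\sim\chi^2_{N'H}$. The whole construction therefore applies with $H$ replaced by $NH/3$, which gives the result under (5). ∎
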